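\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{A Sharp Threshold for Penalized Estimation of Sparse Directed Acyclic Graphs under a Misspecified Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once the variables are ordered, a directed acyclic graph (DAG) can be estimated by one penalized regression per node. On the basis of simulations, Shojaie and Michailidis suggested that for large sparse graphs the ordering need not be correct. We determine when this is so. For a random DAG with $p$ nodes and mean degree $c$, and any pattern of ordering errors independent of the edges, there is a sharp threshold in $c$, given by the explosion of an explicit Riccati equation. Below it, the reordered model has $O(p)$ edges, and the lasso has squared error $n^{-1+o(1)}$ per node, as it does under the true ordering. Above it, the reordered model has order $p^2$ edges, and both the lasso and the adaptive lasso lose a power of the sample size $n$. For Erd\H{o}s--R\'enyi DAGs the threshold is about $1.71$ under a uniformly random ordering and about $1.21$ under the reversed ordering, which is the worst case. The direction of the errors matters greatly. For large $c$, a fraction of about $\pi^2/(4c^2)$ of the variables can be moved to the end of the ordering, but only a fraction of about $2e^{-2c}$ can be moved to the front.
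\end{abstract}

\section{Introduction}

Directed acyclic graphs describe a joint distribution through the dependence of each variable on a few others, and are standard models for regulatory networks and other causal systems. Much of the difficulty of estimating them lies in finding an ordering in which causes precede effects. When such an ordering is given, \citet{SM} showed that the penalized likelihood splits into $p-1$ lasso or adaptive lasso regressions, which can be solved for very large graphs.

In applications the ordering is rarely known exactly. \citet{SM} therefore also ran their estimator on randomly permuted variables. It did worse than the PC-Algorithm on small dense graphs, but better on large sparse ones. They concluded that the method may be useful in sparse high dimensional problems even when no ordering is available. Their theory does not cover this case. It leaves open how sparse the graph must be, which errors in the ordering are tolerable, and what is lost beyond that point.

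Every ordering defines a DAG for the distribution, its minimal independence map \citep{VP}. Examples show that this graph can be much denser than the true one \citep{MA}. Its number of edges is the score minimized by sparsest permutation methods \citep{RU,SWU}, and \citet{SAU} report its size under random orderings by simulation. The analysis of $\ell_0$-penalized likelihood by \citet{GB} assumes a bound on its in-degrees under every ordering. \citet{Datta} study the effect of the ordering in a spatial model on paths and grids, and \citet{Oh} limit the damage from a wrong ordering by masking the Cholesky factor. \citet{Feig} bound the probability of d-separation in random DAGs. In numerical linear algebra, fill-in is described by paths in an undirected graph \citep{RTL}. That description ignores the exact cancellations which occur when a childless node is marginalized, and these cancellations determine the thresholds found here. To our knowledge, no threshold for the sparsity of the reordered DAG has been established.

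In this paper we find that threshold for sparse random DAGs, allowing for hubs, and for every ordering that does not depend on the edges. Theorem~\ref{thm:main} shows that the number of edges passes from order $p$ to order $p^2$ where a Riccati equation explodes. Theorem~\ref{thm:examples} evaluates the threshold for random, tiered, partly corrupted and reversed orderings. A dense graph might be harmless if its extra coefficients were negligible. Theorems~\ref{thm:coef} and~\ref{thm:rate} show that they are not. For all edge weights bounded away from zero and infinity, the same threshold separates a nearly parametric rate of estimation from a polynomially slower one.

The proofs use several known techniques: tree-graph bounds \citep{AN}, sprinkling and the stability of a giant component \citep{LM,BJR}, ball growing \citep{LR}, and the usual lasso inequalities \citep{BRT}. Standard percolation results do not apply directly, because conditioning on a node closes some paths and opens others.

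\section{Representation of Reordered Graphs}

\subsection{The Target of Estimation}

Let $G$ be a DAG on $V=\{1,\dots,p\}$ whose edges point from smaller to larger labels. Consider the model
\begin{equation}\label{eq:sem}
X=AX+Z,\qquad Z\sim N(0,I),
\end{equation}
where $A_{ji}=\rho_{ij}$ if $i\to j$ is an edge and $A_{ji}=0$ otherwise. Write $B=I-A$ and $\Sigma=(B\tp B)^{-1}$.

The analyst uses an ordering $\sigma$, in which node $v$ has rank $\sigma(v)$. Put $W_v=\{u:\sigma(u)\le\sigma(v)\}$. Let $A_\sigma$ be the matrix whose row $v$ holds the population coefficients $\theta^v$ of the regression of $X_v$ on the other variables in $W_v$. This is the matrix that the penalized regressions estimate.

Let $G_\sigma$ have an edge $u\to v$ when $\sigma(u)<\sigma(v)$ and $u,v$ are d-connected in $G$ given $W_v\setminus\{u,v\}$. Denote its edge set by $E_\sigma$ and its parent sets by $\pa_\sigma(v)$. Every adjacency of $G$ is present in $G_\sigma$. The support of $A_\sigma$ is contained in $G_\sigma$, and equals it under faithfulness.

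\subsection{Open Paths}

Fix $W\subseteq V$ and call the nodes outside $W$ \emph{hidden}. Let $\An(W)$ consist of $W$ and its ancestors. A path is \emph{open} if its interior non-colliders are hidden and its colliders lie in $\An(W)$. A \emph{tail} of a collider is a directed path that starts at the collider and has only its last node in $W$; it may have length zero. A \emph{certificate} is an open path together with a tail for each collider, such that the tails are disjoint and meet the path only where they start. A certificate is thus a tree.

The next lemma is a version of a familiar rerouting argument \citep[see][]{RS}. Proofs of all results are collected in the Appendix.

\begin{lemma}\label{lem:cert}
Suppose that an open path with $k$ colliders joins $u$ to a set $S$. Then there is a certificate with at most $k$ colliders whose path joins $u$ to a node of $S$, and which contains no other node of $S$. In particular, $u,v\in W$ are d-connected given $W\setminus\{u,v\}$ if and only if an open path joins them.
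\end{lemma}

\section{The Threshold}

\subsection{Assumptions}

Limits are taken as $p\to\infty$. An event holds with high probability if its probability tends to one.

\begin{enumerate}
\item[(A-1)] The variables $\xi_1,\dots,\xi_p$ are independent copies of a variable $\xi$ that has mean one and takes values in a compact subset of $(0,\infty)$. Given these, the edges $i\to j$, $i<j$, are present independently with probabilities $c\xi_i/p$.
\item[(A-2)] The orderings $\sigma=\sigma_p$ are deterministic, and the empirical distribution of the points $(i/p,\sigma(i)/p)$ converges weakly to a measure $\mu$ on $[0,1]^2$.
\end{enumerate}

Under (A-1) the mean degree tends to $c$, and nodes with large $\xi_i$ are hubs with many children. The case $\xi\equiv1$ is the Erd\H{o}s--R\'enyi DAG used in simulation studies \citep{KB}. Write
\[
\kappa=\E\xi^2,\qquad \phi(m)=\E e^{-m\xi}.
\]
Assumption (A-2) places no restriction on the type of error, since every sequence of orderings has a subsequence that satisfies it. Random orderings independent of $G$ are covered by conditioning.

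\subsection{The Riccati Equation}

Both marginals of $\mu$ are uniform. For $t\in[0,1]$, let $w_t$ be the density of the measure $\mu(\cdot\times[0,t])$. Thus $w_t(x)$ is the fraction of the nodes near true position $x$ that are among the first $tp$ in the working ordering. Note that $\|w_t-w_{t'}\|_1=|t-t'|$.

For a measurable $w:[0,1]\to[0,1]$ put $h=1-w$, and solve the following equations from $x=1$ downwards:
\begin{align}
m(x)&=c\int_x^1 a,\qquad a=w+h\{1-\phi(m)\},\label{eq:m}\\
R(x)&=c\int_x^1\{a+h(2R+\kappa R^2)\}.\label{eq:R}
\end{align}
Here $a(x)$ is the limiting probability that a node at $x$ belongs to $\An(W)$, when $W$ has density $w$. Equation \eqref{eq:m} has a unique solution on $[0,1]$, whereas $R$ may explode. The functions $m$, $a$ and $R$ are nondecreasing in $c$.

\begin{definition}
Let $c(w)$ be the supremum of the values of $c$ for which $R$ is finite on $[0,1]$. The \emph{threshold} of the ordering is $c_\mu=\inf_t c(w_t)$.
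\end{definition}

Equation \eqref{eq:R} is the Riccati form of the operator
\begin{equation}\label{eq:K}
\K(U,D)(x)=\left(c\int_0^x h\,(U+\kappa D),\ \ c\int_x^1 (aU+hD)\right),
\end{equation}
which extends open paths by one edge. The component $U$ counts paths that begin with a step to a parent, and $D$ counts those that begin with a step to a child. The term $aU$ accounts for colliders. We write $\K_t$ for the operator when $w=w_t$.

\subsection{Sparse and Dense Phases}

\begin{theorem}[Sharp Threshold]\label{thm:main}
Suppose that (A-1) and (A-2) hold.
\begin{enumerate}
\item[(i)] If $c<c_\mu$, then $\max_v\E|\pa_\sigma(v)|^r$ is bounded in $p$ for every $r$. Hence, for every $\epsilon>0$, all in-degrees of $G_\sigma$ are at most $p^\epsilon$ with high probability. Moreover, in probability,
\[
\frac{|E_\sigma|}{p}\to\int\{U_t(x)+D_t(x)\}\,\mu(dx,dt)<\infty,
\qquad
(U_t,D_t)=\sum_{k\ge0}\K_t^k\left(c\int_0^{\,\cdot} w_t,\ c\int_{\cdot}^1w_t\right).
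\]
\item[(ii)] If $c>c_\mu$, then there is $\delta>0$ such that, with high probability, $G_\sigma$ contains a clique of at least $\delta p$ nodes. In particular, $|E_\sigma|$ has order $p^2$.
\end{enumerate}
\end{theorem}

The true graph has about $cp/2$ edges. The proportion of genuine adjacencies in $G_\sigma$ therefore has an explicit positive limit below the threshold, and has order $1/p$ above it. For the true ordering, $c_\mu=\infty$.

\subsection{Particular Orderings}

For $0<t<1$, let $\tau(t)$ be the first positive zero of the solution of
\begin{equation}\label{eq:psi}
\psi''-2(1-t)\psi'+\frac{t(1-t)e^s}{1-t+te^s}\,\psi=0,\qquad \psi(0)=1,\quad\psi'(0)=0.
\end{equation}
For $s>0$, let $m_s>0$ solve $m_s-1+e^{-m_s}=s^2/(s+1-e^{-s})$. Define
\[
c_*=\min_{0<t<1}\tau(t),\qquad c_{\rm rev}=\inf_{s>0}\log\frac{e^{m_s}-1}{1-e^{-s}}.
\]
Numerical evaluation gives $c_*\approx1.71$, attained near $t=0.28$, and $c_{\rm rev}\approx1.21$. No proof below relies on these decimal values.

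\begin{theorem}[Values of the Threshold]\label{thm:examples}
Suppose that (A-1) holds with $\xi\equiv1$.
\begin{enumerate}
\item[(i)] For a uniformly random ordering, $c_\mu=c_*$, and $1<c_*<2$.
\item[(ii)] If the true ordering is cut into $k$ equal tiers and each tier is shuffled uniformly, then $c_\mu=kc_*$.
\item[(iii)] Select each node independently with probability $\epsilon$. If the selected nodes are moved to the front of the true ordering, keeping their relative order, then $c_\mu=\tau(\epsilon)$. If they are moved to the end, then $c_\mu=\tau(1-\epsilon)$. As $\epsilon\to0$,
\[
\tau(\epsilon)=\tfrac12\log(2/\epsilon)+o(1),\qquad \tau(1-\epsilon)\sim\frac{\pi}{2\sqrt\epsilon}.
\]
\item[(iv)] For the reversed ordering, $c_\mu=c_{\rm rev}$. Every ordering satisfying (A-2) has $c_\mu\ge c_{\rm rev}$.
\item[(v)] If the ordering may depend on $G$, the threshold is $1$. With high probability, all orderings give in-degrees $O(\log p)$ when $c<1$, and some ordering gives a clique of order $p$ when $c>1$.
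\end{enumerate}
\end{theorem}

Since $c_*>1$, sparsity under a random ordering persists after $G$ has acquired a giant component. By (ii), it is enough to know which of $\lfloor c/c_*\rfloor+1$ tiers each variable belongs to, however large $p$ is. By (iii), for large $c$ the tolerable fraction of misplaced variables is about $\pi^2/(4c^2)$ if they are placed last, and about $2e^{-2c}$ if they are placed first.

\begin{remark}
Hubs lower the threshold. For $w\equiv1/2$, the integrand in \eqref{eq:R} is at least $(1+\kappa R^2)/2$. A uniformly random ordering therefore has $c_\mu\le\pi\kappa^{-1/2}$.
\end{remark}

\begin{remark}
The asymmetry in (iii) also occurs outside the random model. Take any DAG whose moral graph has maximum degree $q$, and move nodes to the end as in (iii), with $\epsilon<1/q$. The interior non-colliders of an open path between nodes of $W_v$ are hidden ancestors of $W_v$, so they have all been moved. With the endpoints, they form a path in the moral graph. Expected in-degrees are therefore at most $q/(1-\epsilon q)$. In contrast, take a binary tree directed towards its root, with the leaves ordered first. Moving only the root to the front turns all the leaves into a clique.
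\end{remark}

\section{Asymptotic Properties of the Penalized Estimates}

\subsection{Assumptions}

Let $\X$ be an $n\times p$ matrix of independent observations from \eqref{eq:sem}.
\begin{enumerate}
\item[(A-3)] The array $(\rho_{ij})$ is deterministic, and $M^{-1}\le|\rho_{ij}|\le M$ for a constant $M\ge1$.
\item[(A-4)] For some $\zeta\in(0,\infty)$, $\log n/\log p\to\zeta$.
\end{enumerate}
Assumption (A-3) includes the constant weights used in the simulations of \citet{SM}. We do not assume faithfulness or bounds on the eigenvalues of $\Sigma$.

Row $v$ of their estimator $\hat A$ minimizes
\begin{equation}\label{eq:lasso}
n^{-1}\|\X_v-\X\theta\|_2^2+\lambda\sum_u\omega_{vu}|\theta_u|
\end{equation}
over vectors supported on $W_v\setminus\{v\}$. The lasso has $\omega_{vu}=1$, and their adaptive lasso has data dependent weights $\omega_{vu}\in[1,\infty]$. We take a minimizer with at most $n$ nonzero entries; one always exists. The noise level for this problem is
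\[
\lambda_0=16\max_i\Sigma_{ii}\,(n^{-1}\log p)^{1/2},
\]
which equals $n^{-1/2+o(1)}$ with high probability.

\subsection{Rates of Estimation}

We first show that, above the threshold, many spurious coefficients are far larger than the sampling error.

\begin{theorem}[Size of the Spurious Coefficients]\label{thm:coef}
Suppose that (A-1)--(A-3) hold and $c>c_\mu$. For every $\gamma>0$ there is $\delta>0$ such that, with high probability, at least $p^{1+\delta}$ entries of $A_\sigma$ exceed $p^{-\gamma}$ in absolute value.
\end{theorem}

This constrains every estimator. If $p^{-1}\|\tilde A-A_\sigma\|_F^2\le p^{-2\gamma}$, then $\tilde A$ has at least $p^{1+\delta}-p$ nonzero entries, of which only $O(p)$ are adjacencies of $G$. Any polynomial rate of convergence thus forces the proportion of false edges to tend to one.

\begin{theorem}[Rates of the Lasso and Adaptive Lasso]\label{thm:rate}
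Suppose that (A-1)--(A-4) hold.
\begin{enumerate}
\item[(i)] If $c<c_\mu$, the lasso with $\lambda_0\le\lambda\le n^{o(1)}\lambda_0$ satisfies, with high probability,
\[
p^{-1}\|\hat A-A_\sigma\|_F^2\le n^{-1+o(1)}.
\]
\item[(ii)] If $c>c_\mu$, there is $\delta>0$ such that, with high probability,
\[
p^{-1}\|\hat A-A_\sigma\|_F^2\ge n^{-1+\delta}
\]
simultaneously for all $\lambda\ge\lambda_0$ and all weights $\omega_{vu}\ge1$.
\end{enumerate}
Both statements also hold for the mean excess prediction error $p^{-1}\sum_v(\hat\theta^v-\theta^v)\tp\Sigma(\hat\theta^v-\theta^v)$.
\end{theorem}

The location of this transition depends on neither the edge weights nor the exponent $\zeta$.

\section{Conclusion}

For sparse random DAGs, the suggestion that the ordering can be ignored is correct below an explicit mean degree and fails above it. The simulations of \citet{SM} use $100$ edges on $50$, $100$ and $200$ nodes, which gives mean degrees $4$, $2$ and $1$. Only the last design lies below $c_*$, and the largest network is where they found the penalized methods to be superior. Our results suggest that the gain came from the falling mean degree rather than the growing dimension. A random ordering is adequate only up to about $0.86$ parents per node. Coarse prior information extends this range in proportion to the number of tiers, and variables of doubtful position are better placed last than first.

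We have not treated the critical case $c=c_\mu$, or penalties below the noise level. The exact exponent of the rate in the dense phase also remains to be found.

\appendix
\section*{Appendix: Technical Proofs}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}

Constants $C$ may change from line to line. Given the $\xi_i$, all edge probabilities lie between $\underline c/p$ and $\bar c/p$ for positive constants $\underline c$ and $\bar c$. With high probability, $G$ has at most $cp$ edges. We use two standard results.

\emph{Local convergence} \citep[Chapter 3]{Hof}. Mark node $i$ by $(i/p,\sigma(i)/p,\xi_i)$. The marked graph converges locally in probability to a branching tree whose root mark has law $\mu\otimes{\rm law}(\xi)$. Relative to this law, the new parents and children of a node $(x,t,\xi)$ form independent Poisson processes with intensities $c\xi'1\{x'<x\}$ and $c\xi1\{x'>x\}$. Membership of $\An(W)$ can be approximated locally, since a node starts a directed path of length $\ell$ with probability at most $\bar c^{\,\ell}/\ell!$.

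\emph{Disjoint occurrence} \citep{Rei}. On a finite product probability space, the probability that several events are certified by disjoint sets of coordinates is at most the product of their probabilities. Our coordinates are the sets of children of the $p$ nodes, which are independent.

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Take an open path from $u$ to $S$ with the fewest colliders, stop it at its first node in $S$, and choose any tails.

Suppose that the tail of a collider $z$ meets $S$ or returns to the path, and let $y$ be the first node where it does so. Then $z$ and the tail nodes before $y$ are hidden. If $y\in S$, following the tail from $z$ gives an open path with fewer colliders. Otherwise, replace the segment between $z$ and $y$ by the tail. The new path is open: $y\in\An(W)$, and if $y$ is now an interior non-collider then it was one before. The node $z$ is no longer a collider. If $y$ has become a collider, the discarded segment began with an edge out of $y$. By acyclicity it was not directed from $y$ to $z$, so it contained a further collider. In every case the number of colliders falls, a contradiction.

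If the tails of $z$ and $z'$ meet, let $y$ be the first node of one that lies on the other. Replacing the segment between them by $z\to\cdots\to y\leftarrow\cdots\leftarrow z'$ again reduces the number of colliders. This proves the first claim.

A d-connecting path is open. Conversely, the path of a certificate from $u$ to $v$ is d-connecting, because its tails avoid $u$ and $v$.
\end{proof}

For $W\subseteq V$, put $a_i=\pr\{i\in\An(W)\}$ and $\Delta(W,w)=\sup_x\big|p^{-1}|W\cap[1,xp]|-\int_0^xw\big|$.

\begin{lemma}\label{lem:anc}
Uniformly in $i\notin W$, we have $a_i=1-\phi\{m(i/p)\}+O\{\Delta(W,w)+p^{-1/2}\}$.
\end{lemma}

\begin{proof}
Let $M_i=(c/p)|\An(W)\cap(i,p]|$, and reveal the sets of children in the order $p,p-1,\dots,1$. A node $j\notin W$ joins $\An(W)$ with conditional probability $1-\phi(M_j)+O(1/p)$. By Doob's inequality,
\[
M_i=\frac cp\sum_{j>i}\big[1-1\{j\notin W\}\phi(M_j)\big]+\varepsilon_i,\qquad \E\max_i|\varepsilon_i|=O(p^{-1/2}).
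\]
Since $\phi(M_j)$ is monotone in $j$, summation by parts replaces the indicator by the density $h$ at a cost $O\{\Delta(W,w)+1/p\}$. The function $\phi$ is Lipschitz, so Gronwall's inequality gives $\E\max_i|M_i-m(i/p)|=O\{\Delta(W,w)+p^{-1/2}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1: contraction.} Fix $t$. Since $R$ is finite on $[0,1]$, so is the solution $R_\epsilon$ of the same differential equation with $R_\epsilon(1)=\epsilon$, for some $\epsilon\in(0,1)$. Put
\[
U(x)=\exp\Big\{c\int_0^xh(1+\kappa R_\epsilon)\Big\},\qquad D=R_\epsilon U.
\]
Differentiation gives $(U,D)=(1,\epsilon U(1))+\K_t(U,D)$. Both functions are Lipschitz and at least $\epsilon$. Define the discrete operator
\[
\K_W(U,D)_i=\Big(\frac cp\sum_{j<i,\ j\notin W}(U_j+\kappa D_j),\ \ \frac cp\sum_{j>i}\big[a_jU_j+1\{j\notin W\}D_j\big]\Big).
\]
Evaluate $U$ and $D$ at the points $j/p$. If $\Delta(W,w_t)$ is small and $p$ is large, Lemma~\ref{lem:anc} gives $\K_W(U,D)\le(U,D)-(\epsilon/2,\epsilon/2)$. Hence, for some $\varrho<1$,
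\begin{equation}\label{eq:contract}
\|\K_W^k\|_\infty\le C\varrho^k\qquad(k\ge0).
\end{equation}
By (A-2), $\max_v\Delta(W_v,w_{\sigma(v)/p})\to0$. Covering $[0,1]$ by finitely many small intervals of $t$, we obtain \eqref{eq:contract} with common constants for all the sets $W_v$.

\emph{Step 2: moments.} Take $W=W_v$. A specified path with $k$ edges and $f$ forks $\cdot\leftarrow\cdot\to\cdot$ is present with probability $(c/p)^k\kappa^f$. This event does not involve the children of its colliders. By disjoint occurrence, the probability that it is the path of a certificate is at most
\[
(c/p)^k\kappa^f\prod_{\text{colliders }j}a_j\prod_{\text{interior non-colliders }j}1\{j\notin W\}.
\]
Summed over all paths of length $k$ from a given node, these weights are at most the sum of the two components of $\K_W^{k-1}(c,c)$, which is $O(\varrho^k)$.

Now let $u_1,\dots,u_r\in\pa_\sigma(v)$. Starting from $\{v\}$, use Lemma~\ref{lem:cert} to attach each $u_j$ by a certificate to the union of the earlier certificates. The result is a tree. Let $\mathcal T$ be its smallest subtree containing $v,u_1,\dots,u_r$. Cut $\mathcal T$ at these nodes, at the points of attachment and at its branch points. This leaves at most $3r$ paths. Their interior non-colliders are hidden, and their interior colliders have tails that are disjoint from each other and from the rest of $\mathcal T$.

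Apply disjoint occurrence to the presence of $\mathcal T$ and to these tails. Edges out of the cut points cost an extra factor bounded in terms of $r$, and the number of ways to join the paths is also bounded in terms of $r$. Summing over the paths from the leaves towards $v$ gives $\E|\pa_\sigma(v)|^r\le C_r$. Markov's inequality and a union bound give the claim about the largest in-degree.

\emph{Step 3: the limit.} The expected number of parents of $v$ not joined to it by an open path of length at most $k$ is $O(\varrho^k)$. The average number of the remaining parents converges in probability, by local convergence and the moment bound. In the limiting tree, distinct paths from the root have distinct endpoints, and the descendants of different colliders are independent. The expected count for a root at $(x,t)$ is therefore the sum of the first $k$ terms of the series for $U_t(x)+D_t(x)$. Let $k\to\infty$.
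\end{proof}

For the dense phase, given $t$ and $\eta$, split $V$ into
\[
W=\{i:\sigma(i)\le tp\},\qquad T=\{i:tp<\sigma(i)\le(t+\eta)p\},\qquad H=V\setminus(W\cup T).
\]
Let $\Gamma$ be the graph whose nodes are $W$ and its ancestors in $G-T$, and whose edges are the edges $i\to j$ between these nodes with $i\in H$. Components and distances in $\Gamma$ ignore directions. Every path of $\Gamma$ is open relative to $W_v$, for every $v\in T$.

\begin{lemma}\label{lem:giant}
If $c>c_\mu$, there are $t,\eta,\alpha,\beta>0$ such that the following holds with high probability. After the deletion of any set of at most $\beta p$ edges, $\Gamma$ has a component with at least $\alpha p$ nodes of $H$.
\end{lemma}

\begin{proof}
\emph{Step 1: a growing vector.} Choose $t\in(0,1)$ and $c_1,c_2$ with $c(w_t)<c_1<c_2<c$. With parameter $c_1$, solve
\[
U'=c_1h(U+\kappa D),\qquad D'=-c_1(aU+hD),\qquad U(1)=1,\quad D(1)=0.
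\]
As long as $U>0$, the ratio $D/U$ solves \eqref{eq:R}. Hence $U$ has a largest zero $x_0\in[0,1)$. Set $U=D=0$ on $[0,x_0)$. Both functions are then nonnegative. Since $a$ is nondecreasing in $c$, the operator with parameter $c_2$ satisfies $\K(U,D)\ge(c_2/c_1)(U,D)$.

Replace by zero all values of $U$ and $D$ below a level $\epsilon_0$. This changes $\K(U,D)$ uniformly by $o(\epsilon_0)$, because the measure of the set where a value is changed tends to zero with $\epsilon_0$. Next replace $h$ by $1-w_{t+\eta}$ in \eqref{eq:m} and \eqref{eq:K}, keeping $w=w_t$; this corresponds to deleting $T$. It changes $\K(U,D)$ by $O(\eta)$. Choosing $\epsilon_0$ and then $\eta$ small, we obtain a bounded nonzero pair $(U,D)\ge0$ and $\nu>1$ with
\begin{equation}\label{eq:grow}
\K(U,D)\ge\nu(U,D).
\end{equation}
By Gronwall's inequality, \eqref{eq:grow} implies $U(x)\le C\int_0^xh$ and $D\le Cm$. It also implies $\int hD>0$, since otherwise $U$, and then $D$, would vanish.

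\emph{Step 2: survival.} Consider the local limit of $G-T$ with parameter $c_2$. For a node of $\Gamma$ at $x$, let $f_k(x)$ be the mean number of its parents in $H$ from which a path of $\Gamma$ continues away for $k$ edges. For a node with position $x$ and weight $\xi$, let $\xi g_k(x)$ be the mean number of its children that lie in $\Gamma$ and from which such a path continues. Then $f_0(x)=c_2\int_0^xh$ and $g_0=m$, and
\begin{align*}
f_{k+1}(x)&=c_2\int_0^xh\,\E\big\{\xi(1-e^{-f_k-\xi g_k})\big\},\\
g_{k+1}(x)&=c_2\int_x^1\big[a(1-e^{-f_k})+he^{-f_k}\{1-\phi(g_k)\}\big].
\end{align*}
In the second line, the path continues to another parent of the child if it can. Failing that, the child must lie in $H$ and the path continues to one of its children.

This recursion is monotone on $\{f\ge0,\ 0\le g\le m\}$, because $a\ge h\{1-\phi(g)\}$ there. It maps $\epsilon(U,D)$ to at least $(1-C\epsilon)\epsilon\K(U,D)$. For small $\epsilon$, Step~1 and induction give $(f_k,g_k)\ge\epsilon(U,D)$ for all $k$.

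Put $4\alpha=\int h\{1-\phi(\epsilon D)\}>0$, and let $\Gamma_0$ be the version of $\Gamma$ with parameter $c_2$. Let $\Lambda$ be the set of nodes of $H$ in components of $\Gamma_0$ with at least $k$ nodes. For each fixed $k$, local convergence gives $|\Lambda|\ge3\alpha p$ with high probability.

\emph{Step 3: sprinkling.} Given the $\xi_i$, raise the parameter from $c_2$ to $c$ by adding independent edges, each with probability at least $\delta_0/p$ for some $\delta_0>0$. Then $\Gamma\supseteq\Gamma_0$, and every added edge within $\Lambda$ belongs to $\Gamma$.

Suppose that the conclusion fails for a set $F$ of edges. Grouping the components of $\Gamma-F$ splits $\Lambda$ into two parts of size at least $\alpha p$, with at most $\beta p$ added edges between them. The split respects the components of $\Gamma_0-F$, of which at most $p/k+\beta p$ meet $\Lambda$. Given $\Gamma_0$, the number of possible splits is thus at most
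\[
2^{p/k+\beta p}\sum_{j\le\beta p}\binom{\lfloor cp\rfloor}{j}.
\]
If $\beta\le\delta_0\alpha^2/2$, Chernoff's inequality bounds the probability for each split by $\exp(-\delta_0\alpha^2p/8)$. The union bound tends to zero when $k$ is large and $\beta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Condition on the $\xi_i$ and on $G-T$, and take a component of $\Gamma$ with at least $\alpha p$ nodes of $H$. Each node of $T$ is adjacent to one of these with probability at least $1-e^{-\underline c\alpha}$, independently of the others. With high probability a fixed positive fraction of $T$ is so attached. Any two attached nodes are joined by a path through $\Gamma$. This path is open relative to $W_v$, where $v$ is the later of the two under $\sigma$. By Lemma~\ref{lem:cert}, the attached nodes form a clique of $G_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
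Use the variable $s=c(1-x)$. For constant $w=t$, equations \eqref{eq:m} and \eqref{eq:R} give
\[
a(s)=\frac{te^s}{1-t+te^s},\qquad R'=a+(1-t)(2R+R^2).
\]
The solution explodes, since $R'\ge t+(1-t)R^2$. Substituting $R=-\psi'/\{(1-t)\psi\}$ yields \eqref{eq:psi}, so the explosion time is $\tau(t)$. It is continuous in $t$, because the zeros of $\psi$ are simple.

In (i)--(iii), as $x$ decreases from $1$, each $w_t$ is first zero, then constant, and then one; some of these stretches may be empty. On the first stretch $m=R=0$, and on the last $R$ grows linearly. Only the middle stretch can cause an explosion. In (i) and (ii) it has length $1$ and $1/k$ respectively, and every constant occurs. In (iii) the constant is $\epsilon$ or $1-\epsilon$, and the greatest length is $1$. This gives the stated thresholds.

As $t\to0$, put $q=R/(2+R)$, so that $q'=a(1-q)^2/2+2(1-t)q$. Until $q$ reaches $1$, and uniformly for $s\le\frac34\log(1/t)$,
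\[
q(s)=\{1+o(1)\}\,\frac t2\,e^{2s}\int_0^se^{-r}\{1-q(r)\}^2dr.
\]
Since $q(r)\to0$ for fixed $r$, the integral tends to $1$ whenever $s\to\infty$. Hence $\tau(t)=\frac12\log(2/t)+o(1)$. For $t=1-\epsilon$,
\[
1-2\epsilon+\epsilon(1+R)^2\le R'\le1+\epsilon(1+R)^2,
\]
and integration gives $\tau(1-\epsilon)\sim\pi/(2\sqrt\epsilon)$.

It follows that $\tau$ attains its minimum. Since $R'<(1+R)^2$, we have $\tau(t)>1$ for all $t$, and so $c_*>1$. For $t=1/2$, the function $y=e^{-s/2}\psi$ satisfies $y(0)=1$, $y'(0)=-1/2$ and $y''=-\frac12(a-\frac12)y$. It is strictly concave until its first zero, so $\tau(1/2)<2$.

For (iv), the reversed ordering has $w_t=1_{[1-t,1]}$. After the first stretch, $m=R=s_0$, where $s_0=ct$. From then on,
\[
m'=a=1-e^{-m},\qquad a'=a(1-a),\qquad R'=a+2R+R^2.
\]
Differentiation shows that $m-a+a^2/(R+a)$ is constant, with value $s_0^2/(s_0+1-e^{-s_0})$. Thus $R$ explodes when $m=m_{s_0}$. Since $(e^m-1)'=e^m-1$, the total time is $\log\{(e^{m_{s_0}}-1)/(1-e^{-s_0})\}$. Minimizing over $s_0$ gives $c_{\rm rev}$.

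For any $w$ with $\int w=t$,
\[
m(x)\le ct+c\int_x^1h(1-e^{-m}),\qquad R(x)\le ct+c\int_x^1h(1-e^{-m}+2R+R^2).
\]
The right sides increase with $(m,R)$, so $(m,R)$ is dominated by the solution with equality. After the time change $c\int_x^1h\le c(1-t)$, that solution is the one just computed for the reversed ordering. Hence $c(w)\ge c_{\rm rev}$.

For (v), when $c<1$ all components of $G$ have size $O(\log p)$ \citep{ER}. When $c>1$, let $T$ be the last $\lfloor\eta p\rfloor$ labels, with $c(1-\eta)>1$. Let $W$ be the childless nodes of $G-T$, and order $W$ first, then $T$, then the rest. Now $\Gamma=G-T$, which has a giant component. Each edge of this component starts in $H$, and the squared degrees sum to $O(p)$ with high probability. By the Cauchy--Schwarz inequality, the component has order $p$ nodes of $H$. The proof of Theorem~\ref{thm:main}(ii) now applies.
\end{proof}

Let $N_i$ be the sum of $M^{\ell}$ over the directed paths that start or end at $i$, where $\ell\ge0$ is the length of the path.

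\begin{lemma}\label{lem:N}
With high probability, $\max_iN_i\le p^{o(1)}$ and $\sum_iN_i\le Cp$. On this event the degrees, the numbers of ancestors, $\|B\|$ and $\|B^{-1}\|$ are at most $p^{o(1)}$, in $G$ and in every induced subgraph.
\end{lemma}

\begin{proof}
By monotonicity we may give every edge probability $\bar c/p$. The sum over paths that start at $i$ satisfies $N_i^+=1+M\sum_{j>i}1\{i\to j\}N_j^+$, and the indicators are independent of the later $N_j^+$. Expanding the $r$th power and using H\"older's inequality gives
\[
\E(N_i^+)^r\le C_r\Big\{1+p^{-1}\sum_{j>i}\E(N_j^+)^r\Big\}.
\]
By Gronwall's inequality all moments are bounded, and paths ending at $i$ are treated symmetrically. This proves the first bound. For the second, the number of paths of each fixed length, divided by $p$, converges in probability. Paths longer than $\ell$ contribute at most $2p\sum_{j>\ell}(M\bar c)^j/j!$ in expectation. Finally, the absolute row and column sums of $B$ and of $B^{-1}=\sum_kA^k$ are at most $\max_iN_i$.
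\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coef}]
Let $k=\lfloor\chi\log p\rfloor$, where $\chi>0$ is a small constant. We work on the events of Lemmas~\ref{lem:giant} and~\ref{lem:N}.

\emph{Step 1: many pairs have short certificates.} Put $b=\beta/(c+1)$. For a node $z$, let $e_r$ be the number of edges with an endpoint at distance less than $r$ from $z$. Call $z$ \emph{rich} if $e_k+1\ge(1+b)^k$ in $\Gamma$.

While a node that is not rich remains, compute its $e_r$ in the remaining graph. For some $r<k$ we have $e_{r+1}+1\le(1+b)(e_r+1)$. Remove the ball of radius $r$ around the node. This ball has fewer than $(1+b)^k$ nodes and at least $e_r$ edges, and removing it cuts at most $b(e_r+1)$ edges. In total, at most $b(cp+p)=\beta p$ edges are cut. For small $\chi$ the balls have size $o(p)$. The component provided by Lemma~\ref{lem:giant} therefore consists of rich nodes, so at least $\alpha p$ nodes of $H$ are rich.

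A rich node has at least $(1+b)^kp^{-o(1)}$ nodes within distance $k$. Each of these has a directed path to $W$ in $\Gamma$, and each node of $W$ has at most $p^{o(1)}$ ancestors. Richness depends only on $G-T$, so, as before, order $p$ nodes of $T$ are adjacent to rich nodes of $H$. By Lemma~\ref{lem:cert}, at least
\begin{equation}\label{eq:pairs}
p^{1-o(1)}(1+b)^k
\end{equation}
pairs $(u,v)\in W\times T$ have a certificate relative to $W_v$ with at most $k$ colliders.

\emph{Step 2: most certificates are generic.} Such a certificate consists of at most $3k+2$ directed paths. Given one end, a directed path of length $\ell$ can be chosen in at most $p^\ell/\ell!$ ways. Summing over all potential certificates, with node sets $S$, we get for each $z\ge1$
\begin{equation}\label{eq:count}
\sum(\bar c/p)^{|S|-1}z^{|S|}\le pC_z^k.
\end{equation}

Fix a potential certificate for $(u,v)$. Put $O=V\setminus S$ and $O'=O\setminus W_v$, and define
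\[
F=B_{O,O'},\qquad K=(F\tp F)^{-1},\qquad \Pi=I-FKF\tp.
\]
These matrices depend only on the induced graph $G[O]$. Let $N_j'$ be the path sums in $G[O]$. For $i\in S$, let $y_i$ be $2$ plus the sum of $N'_j$ over the neighbours $j\in O$ of $i$. Put $Y=\prod_{i\in S}y_i$. Call the certificate \emph{generic} if
\begin{enumerate}
\item[(a)] $G[S]$ has no other edges, and no node of $O$ has two neighbours in $S$;
\item[(b)] for distinct neighbours $j,j'\in O$ of $S$, the $(j,j')$ entries of $K$, $KF\tp$ and $\Pi$, where defined, are at most $p^{-1/4}$ in absolute value;
\item[(c)] $Y\le C_0^k$, for a large constant $C_0$.
\end{enumerate}

Condition on the $\xi_i$, on the presence of the certificate, and on a graph $G[O]$ that obeys the bounds of Lemma~\ref{lem:N}. The other edges meeting $S$ remain independent. The three matrices have squared Frobenius norm at most $p^{1+o(1)}$, so at most $p^{3/2+o(1)}$ of their entries exceed $p^{-1/4}$ in absolute value. Hence (a) or (b) fails with probability at most $|S|^2p^{-1/2+o(1)}$. The conditional mean of $Y$ is at most $(2+\bar cC)^{|S|}$.

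By \eqref{eq:count}, the expected number of non-generic certificates on the event of Lemma~\ref{lem:N} is at most
\[
p^{1/2+o(1)}C^k+p(C/C_0)^k.
\]
This is $o(p)$ if $C_0=2C$ and $\chi$ is small. The count \eqref{eq:pairs} therefore holds for pairs with a generic certificate.

\emph{Step 3: a generic certificate gives a large coefficient.} Put $J=A_{S,O'}$ and $L=A_{O,S}$. The precision matrix $Q$ of $X_S$ given $X_{O\cap W_v}$ is the matrix of the form $\min_z\{\|B_{SS}x-Jz\|^2+\|Fz-Lx\|^2\}$. Completing the square gives
\[
Q=L\tp\Pi L+(B_{SS}-JKF\tp L)\tp(I+JKJ\tp)^{-1}(B_{SS}-JKF\tp L).
\]
By (c), $|S|=O(\log p)$. By (a) and (b), $\|Q-Q_0\|\le p^{-1/4+o(1)}$, where
\[
x\tp Q_0x=\sum_{i\in S}\big\{r_ix_i^2+(B_{SS}x)_i^2/s_i\big\},\qquad
r_i=\sum_jL_{ji}^2\Pi_{jj},\qquad s_i=1+\sum_jJ_{ij}^2K_{jj}.
\]
The entry $K_{jj}$ is a conditional variance in the model on $G[O]$, so $K_{jj}\le N_j'^2$. Thus $0\le r_i\le M^2y_i$ and $1\le s_i\le M^2y_i^2$.

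Let $S'=(S\setminus W_v)\cup\{u,v\}$. The covariance of $X_{S'}$ given $X_{W_v\setminus\{u,v\}}$ is $(Q_{S'S'})^{-1}$, and its norm is at most $\|\Sigma\|\le p^{o(1)}$. It therefore differs from $\{(Q_0)_{S'S'}\}^{-1}$ by at most $p^{-1/4+o(1)}$.

To evaluate the latter matrix, minimize the form over the hidden nodes of each tail $z_0\to\cdots\to z_\ell$, with $x_{z_\ell}=0$. Let $\iota$ be the weighted sum of the two parents of $z_0$ on the path. Solving the recursion along the tail gives $|\iota|\le\sum_jM^j|(B_{SS}x)_{z_j}|$. By the Cauchy--Schwarz inequality, the terms of the tail reduce to $g\iota^2$, where
\[
1\ge g\ge\Big(\sum_{j=0}^\ell M^{2j}s_{z_j}\Big)^{-1}\ge\prod_{j=0}^\ell(2M^2s_{z_j})^{-1}.
\]

What remains is a positive definite tridiagonal matrix, indexed by the non-colliders from $u$ to $v$, endpoints included. Its diagonal entries are at most $r_i+1+2M^2\le3M^2y_i$. In absolute value, its off-diagonal entries are at least $1/(Ms_j)$ across an edge into $j$, and at least $g/M^2$ across a collider. Up to sign, the corner entry of its inverse is the product of the off-diagonal entries divided by the determinant. By Hadamard's inequality, this entry has absolute value at least
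\[
\prod_{i\in S}(3M^6y_i^3)^{-1}\ge Y^{-C}\ge C_0^{-Ck}.
\]

The coefficient $\theta^v_u$ is the conditional covariance of $X_u$ and $X_v$ divided by the conditional variance of $X_u$. Hence
\[
|\theta^v_u|\ge p^{-o(1)}\big(C_0^{-Ck}-p^{-1/4+o(1)}\big).
\]
This exceeds $p^{-\gamma}$ when $\chi$ is small. By \eqref{eq:pairs}, any positive $\delta<\chi\log(1+b)$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:N}, the eigenvalues of $\Sigma$ lie between $p^{-o(1)}$ and $p^{o(1)}$. It therefore suffices to treat the Frobenius norm. Write $\varepsilon_v=\X_v-\X\theta^v$, $e=\hat\theta^v-\theta^v$ and $\bar s=\max_i\Sigma_{ii}$.

With high probability $\|\X_u\|^2\le2n\bar s$ for all $u$. The vector $\varepsilon_v$ is independent of the columns that precede $v$, and its entries have variance at most $\bar s$. A Gaussian tail bound and a union bound give, with high probability,
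\begin{equation}\label{eq:noise}
|n^{-1}\X_u\tp\varepsilon_v|\le\lambda_0/4\qquad\text{whenever }\sigma(u)<\sigma(v).
\end{equation}

For (i), let $d=|\pa_\sigma(v)|$, which is at most $p^{o(1)}$ by Theorem~\ref{thm:main}. Comparing \eqref{eq:lasso} at $\hat\theta^v$ and $\theta^v$ and using \eqref{eq:noise} gives
\[
\|e\|_1\le4d^{1/2}\|e\|_2,\qquad n^{-1}\|\X e\|_2^2\le\tfrac32\lambda d^{1/2}\|e\|_2.
\]
By Theorem~1 of \citet{RWY}, with probability at least $1-Ce^{-n/C}$,
\[
n^{-1/2}\|\X y\|_2\ge\tfrac14\|\Sigma^{1/2}y\|_2-9(\bar s\,n^{-1}\log p)^{1/2}\|y\|_1\qquad\text{for all }y\in\mathbb R^p.
\]
For $y=e$, the right side is at least $p^{-o(1)}\|e\|_2$. Hence $\|e\|_2^2\le p^{o(1)}\lambda^2d\le n^{-1+o(1)}$, uniformly in $v$.

For (ii), let $\hat S$ be the support of $\hat\theta^v$. For $u\in\hat S$, the optimality conditions give $|2n^{-1}\X_u\tp(\varepsilon_v-\X e)|\ge\lambda_0$. By \eqref{eq:noise}, $|n^{-1}\X_u\tp\X e|\ge\lambda_0/4$.

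The vector $e$ lies in the span of $\theta^v$ and the coordinate vectors in $\hat S$. There are at most $p(p+1)^n$ such subspaces, each of dimension at most $n+1$. The norm of an $n\times(n+1)$ standard Gaussian matrix exceeds $3n^{1/2}+x$ with probability at most $e^{-x^2/2}$. Taking $x^2=8n\log p$ shows that, with high probability, $n^{-1}\|\X y\|_2^2\le p^{o(1)}\|y\|_2^2$ on all these subspaces. Therefore
\[
|\hat S|\lambda_0^2/16\le\|n^{-1}\X_{\hat S}\tp\X e\|_2^2\le p^{o(1)}\|e\|_2^2.
\]
Also, each $u\notin\hat S$ with $|\theta_u^v|\ge\lambda_0$ contributes at least $\lambda_0^2$ to $\|e\|_2^2$. Combining the two bounds and summing over $v$ gives
\[
\|\hat A-A_\sigma\|_F^2\ge p^{-o(1)}\lambda_0^2\,\big|\{(u,v):|\theta^v_u|\ge\lambda_0\}\big|.
\]
For large $p$ we have $n^{-1/2}\le\lambda_0\le p^{-\zeta/3}$. Theorem~\ref{thm:coef} with $\gamma=\zeta/3$ now gives the lower bound. None of the events used depends on $\lambda$ or on the weights.
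\end{proof}

\end{document}
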